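# A uniform reaching phase without singular gains for structured perturbations of unknown size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive sliding mode control, a gain that is singular at the deadline makes the reaching time uniform in the initial condition and in the size of the perturbation. This paper asks when the singularity can be removed. Let the sliding variable be scalar, with control coefficient between known positive bounds, and let the perturbation range over a shift-invariant linear space of bounded signals. Over all controllers that depend continuously on the past output, the infimum of the uniform reaching times equals the supremum of the lengths of the intervals on which this space is dense. For sums of sinusoids with a given discrete spectrum, this is $2\pi$ times the Beurling–Malliavin density. One linear, time-invariant, first-order adaptation law meets every deadline above this value once its rate is large enough. With explicit tuning, it meets any deadline for unknown linear exosystems of known order without exponentially growing modes. The scalar case needs no information on the modes. For MIMO systems with a positive definite uncertain control matrix with known bounds, a bound on the modes suffices and enters logarithmically.

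**Keywords:** reaching phase; adaptive sliding mode control; predefined time; mean-periodic functions.

## 1 Introduction

Adaptive sliding mode control (ASMC) deals with matched perturbations of unknown size in two stages [3, 14, 15]:

(i) In the reaching phase (RP), the gain rises until the sliding variable $\sigma$ enters the target $\{\|\sigma\|\le\varepsilon/2\}$.

(ii) In the adaptive phase, another rule, such as a barrier function, keeps $\sigma$ small.

Cruz-Ancona, Fridman, Obeid and Laghrouche [7] bounded the reaching time (RT) by a predefined $T_c$, for all initial conditions and all bounded perturbations. Their gain contains the term $\|\sigma\|/(\alpha(T_c-t))$. It stays finite along each solution, but the law itself has a pole at the deadline.

### 1.1 Motivating example

The example that motivates [7] is $\dot\sigma=H\nu+f$ with

$$H=\begin{pmatrix}1+\frac12\cos\sigma_1&\frac{13}{30}\cos\sigma_1-\frac1{30}\sin(5t+\sigma_2)\\0&1+\frac15\cos\sigma_1+\frac1{10}\sin(5t+\sigma_2)\end{pmatrix},$$

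$$f=\rho\begin{pmatrix}1+0.4\sin3t+0.01\cos(20t+\sigma_2)\\1.2+0.2\sin2t+0.02\cos(15t+\sigma_2)\end{pmatrix}.\tag{1}$$

Here the size $\rho$ is arbitrary, but the shape of the perturbation is not.

The usual adaptation laws are not uniform even for simpler shapes. Take $\dot\sigma=-\hat k\,\mathrm{sign}\,\sigma+f$.

- Let $\dot{\hat k}=K|\sigma|$ and $\hat k(0)=0$. The sinusoid $f=\varepsilon(K/\omega-\omega)\sin\omega t$ gives the solution $\sigma=\varepsilon\cos\omega t$. Its RT is $\pi/(3\omega)$, whatever $K$ is.
- Let $\dot{\hat k}=K\hat k$ and $\hat k(0)>0$. The constant $f=\rho\,\mathrm{sign}\,\sigma(0)$ gives an RT of at least $K^{-1}\ln(\rho/\hat k(0))$.

*For which families of perturbations of unknown size is a uniform RP possible without a singular gain, and how short can it be?*

### 1.2 Contribution of the paper

For scalar systems the question is answered for every shift-invariant linear space of bounded perturbations (Theorem 1). The optimal time is approached by a law that combines the two rules above. Explicit tunings are given for scalar periodic perturbations of any waveform (Proposition 4) and for unknown exosystems, including the MIMO case (Theorem 5).

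Fixed-time feedback [16] has no pole, but needs the bound of the perturbation. Prescribed-time designs [7, 19] do not need the bound, but have the pole. Known limitations of prescribed-time control concern noise [2] or unperturbed loops under a growth restriction [1, 18]. The lower bound below restricts neither growth nor memory. Adaptive internal models [17] reject exosystem signals asymptotically, and finite-time observers [8] reconstruct them when the model is known. The law below has one state and identifies nothing.

The critical length is the mean period of the theory of mean-periodic functions [10], and its evaluation for exponentials is due to Beurling and Malliavin [5]. The main technical step is to annihilate the perturbations by a kernel that is *positive near one end of its support* (Lemma 6). Positivity is obtained by the saddle-point method, as in [4, 9]. The related theorem in [11] takes nonnegativity near the endpoint as a hypothesis.

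**Notation.** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $*$ is convolution. In the appendices, a hat denotes the Laplace transform, except in the gain $\hat\beta$.

## 2 Problem statement and main result

After the known part of the input matrix is inverted, the system of [7] reads

$$\dot\sigma=H(t,\sigma)\nu+f,\qquad\sigma(0)=\sigma_0\in\mathbb R^m.\tag{2}$$

**Assumption 1.** $H$ is measurable in $t$ and continuous in $\sigma$. There are known constants $0<b\le1\le h$ such that $\|H\|\le h$ and $v^THv\ge b\|v\|^2$ for all $v$. Put $\gamma=h/b$.

**Assumption 2.** Each component of $f=f(t)$ belongs to a real linear space $\mathcal F$ of bounded measurable functions on $[0,\infty)$. This space is invariant under $f\mapsto f(\cdot+\tau)$ for $\tau\ge0$.

Since $\mathcal F$ is linear, its elements have no common bound. Define

$$L(\mathcal F)=\sup\{T>0:\ \mathcal F|_{[0,T]}\text{ is dense in }L^2(0,T)\},\qquad\sup\emptyset=0.$$

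**Definition.** A causal controller is *regular* if the following holds for each $T>0$. Its input on $[0,T]$ is defined for every continuous path $\sigma$ that stays outside the target, and the map $\sigma\mapsto\nu$ on these paths is continuous from the supremum norm to $L^2(0,T)$.

Regular controllers may be nonlinear, time-varying, infinite-dimensional, and designed for $\mathcal F$. They may be discontinuous at $\sigma=0$. The two usual laws of Section 1.1 are regular. The law of [7] is not, because its response to a constant path is not integrable up to $T_c$.

Let $T^*(\mathcal F)$ be the infimum of the times by which some regular controller brings every solution to the target, for all $\sigma_0$ and all $H$ and $f$ allowed by Assumptions 1 and 2.

### 2.1 Main result

Consider the regular controller

$$\nu=-\Lambda\frac{\sigma}{\|\sigma\|},\qquad\Lambda=\hat\beta+\lambda\|\sigma\|,\qquad\dot{\hat\beta}=\lambda\Lambda,\qquad\hat\beta(0)=\hat\beta_0\ge0,\tag{3}$$

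where $\lambda>0$ is constant. Let $\bar t\in[0,\infty]$ be the first time at which $\sigma=0$. The target is reached no later than $\bar t$, for every $\varepsilon$. Before $\bar t$, solutions are understood in the sense of Carathéodory. They cannot escape in finite time, since the closed loop has linear growth.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) Let $m\ge1$ and $0<T<L(\mathcal F)$. For every regular controller and every $\sigma_0$ outside the target, there is an admissible $f$ for which the closed loop with $H=I$ has a solution that stays outside the target on $[0,T]$.*

*(b) Let $m=1$ and $T_c>L(\mathcal F)$. There is $\lambda_0=\lambda_0(\mathcal F,T_c)$ such that, for $\lambda>\gamma\lambda_0$, every solution of (2)–(3) satisfies $\bar t\le T_c$, whatever $\sigma_0$, $f$ and $H$ are.*

*Consequently, $T^*(\mathcal F)=L(\mathcal F)$ for $m=1$.*

The proof is in Appendices B and C. All upper bounds on $\bar t$ rest on the next lemma, proved in Appendix A. It compares the closed loop with the uncontrolled motion and its integral,

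$$g(t)=\sigma_0+\int_0^tf,\qquad X(t)=\int_0^tg.$$

**Lemma 2.** *Let Assumption 1 hold. Let a solution of (2)–(3) have no zero on $[0,T]$, and let $f$, evaluated along it, be integrable. Then, for $t\in[0,T]$,*

$$\Lambda(t)\le\hat\beta_0+\frac\lambda b\Big(\|\sigma_0\|+\int_0^t\|f\|\Big),\tag{4}$$

$$\lambda e^{\lambda(T-t)}\int_0^t\|g\|\le\gamma\Big(\|\sigma_0\|+\int_0^T\|f\|\Big).\tag{5}$$

*If $m=1$ and $\sigma_0>0$, then also*

$$\dot X(t)>(\lambda/\gamma)X(t)\ge0.\tag{6}$$

Thus a scalar perturbation can postpone reaching only while $X$ grows exponentially. Also, if $\|f\|\le d$ and $\bar t\le T_c$, then (4) bounds the gain by $\hat\beta_0+\lambda(\|\sigma_0\|+dT_c)/b$. This bound does not depend on $\varepsilon$.

For a symmetric set $\Omega\subset\mathbb R$, let $\mathcal F_\Omega$ consist of the real finite linear combinations of $e^{i\omega t}$, $\omega\in\Omega$. The Beurling–Malliavin density $D(\Omega)$ is the supremum of the numbers $a\ge0$ for which there are disjoint intervals $I_j$ with

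$$\#(\Omega\cap I_j)\ge a|I_j|,\qquad\sum_j\frac{|I_j|^2}{1+\mathrm{dist}(0,I_j)^2}=\infty.$$

If $\Omega$ has no finite accumulation point, the Beurling–Malliavin theorem states that $L(\mathcal F_\Omega)=2\pi D(\Omega)$; see [5] or [12, §1.1]. Otherwise $L(\mathcal F_\Omega)=\infty$, because the Fourier transform of a compactly supported function is entire. Theorem 1 therefore gives the following.

**Corollary 3.** *Let $m=1$ and let Assumption 1 hold. Then $T^*(\mathcal F_\Omega)=2\pi D(\Omega)$ if $\Omega$ has no finite accumulation point, and $T^*(\mathcal F_\Omega)=\infty$ otherwise.*

| Frequencies | $T^*$ |
|---|---|
| $\pm j^2$, $j\in\mathbb N$, as for a vibrating beam | $0$ |
| All harmonics of a period $P$ | $P$ |
| All harmonics of two incommensurate periods $P_1,P_2$ | $P_1+P_2$ |
| Any band, however narrow | $\infty$ |

For periodic perturbations the tuning is explicit, and only an upper bound on the period is needed. The proof is in Appendix A.

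**Proposition 4.** *Let $m=1$, let Assumption 1 hold, and let $\lambda\ge2.2\gamma/P$. For every bounded measurable $f$ with a period at most $P$, all solutions of (2)–(3) satisfy $\bar t\le P+2.2\gamma/\lambda$.*

**Remark 1.** The perturbation may contain an additional arbitrary term $f_0(t,\sigma)$ with a known bound $d_0$. Choose $\hat\beta_0\ge2d_0/b$ and replace $H$ along the solution by $H-f_0\sigma^T/(\Lambda\|\sigma\|)$. This absorbs $f_0$, and the new matrix has bounds $b/2$ and $h+b/2$. All upper bounds on $\bar t$ then hold with $2\gamma+1$ in place of $\gamma$.

**Remark 2.** The law of [7] covers all bounded perturbations and does not use $b$. No regular controller has either property. The first is excluded by Theorem 1(a), and the second is excluded in Appendix B.

### 2.2 Motivating example revisited

Example (1) satisfies Assumption 1 with $b=1/4$ and $h=2$, so $\gamma=8$. Its perturbation depends on the state, but (5) still applies. For $d=2.1\rho$ and $v=(1,1)^T/\sqrt2$, one has $\|f\|\le d$ and $v^Tf\ge d/2$.

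Rescale time so that $\lambda=1$, which divides both $f$ and $d$ by $\lambda$. Put $J=\int_0^1\|g\|$. Since $v^Tg$ has slope at least $d/2$, we get $J\ge d/8$. Also $J\ge\|\sigma_0\|-d/2$, so $\|\sigma_0\|\le5J$. If $\sigma$ has no zero on $[0,T]$ with $T\ge1$, then (5) gives

$$e^{T-1}\le8(5+8T).$$

This fails at $T=8$, so $\bar t\le8/\lambda$. Hence (3) with $\lambda=80$ meets the deadline $T_c=0.1$ of [7] for every $\rho$ and every $\sigma_0$.

## 3 Case of study: exosystems with unknown frequencies

### 3.1 Scalar and MIMO reaching times

By Corollary 3, knowing a frequency band is not enough for a regular controller. Knowing the *number* of frequencies is enough in the scalar case, wherever they lie.

For $n\ge1$, let $\mathcal E_n$ be the set of functions $f:[0,\infty)\to\mathbb R^m$ such that $Q(d/dt)f=0$ for some real polynomial $Q$ of degree $n$ with all roots in $\mathrm{Re}\,s\le0$. The polynomial is unknown, so $\mathcal E_n$ is not a linear space.

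Let $\vartheta_n$ be the supremum of $\lambda\bar t$ over all $\sigma_0$ and $f\in\mathcal E_n$ in the nominal loop $m=1$, $H=1$, $\hat\beta_0=0$. By time scaling it does not depend on $\lambda$. The next result is proved in Appendix D.

**Theorem 5.** *Consider (2)–(3) under Assumption 1, with $f\in\mathcal E_n$.*

*(a) If $m=1$, then $\bar t\le\gamma\vartheta_n/\lambda$. Moreover,*

$$\vartheta_n\le3(n+2),\qquad\lim_{n\to\infty}\vartheta_n/n=2.$$

*(b) If $m\ge1$ and the roots of $Q$ have modulus at most $\omega$, then*

$$\lambda\bar t\le3(n+2)+3\ln\!\Big(3\gamma(n+2)^2(1+3\omega/\lambda)^2\Big).$$

*(c) The logarithm of $\omega$ cannot be removed from (b). For $m=2$, $H=I$ and $\hat\beta_0=0$, some initial condition and some sinusoid of frequency $\omega$ give $\lambda\bar t\ge\frac14\ln\frac{\omega}{32\lambda}$.*

The bounds on $\bar t$ in (a) and (b) tend to zero as $\lambda\to\infty$, so any deadline can be assigned. For example, with $m=1$ and $H=1$, the choice $\lambda=12/T_c$ serves for a sinusoid of any amplitude, phase and frequency.

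### 3.2 Switching to a barrier function

Suppose that $\|f\|\le d$ with $d$ unknown. As in [7, 14], switch to $\Lambda=\|\sigma\|/(\varepsilon-\|\sigma\|)$ when the target is first reached. From then on, $r=\|\sigma\|$ satisfies $\dot r\le d-br/(\varepsilon-r)$, and therefore

$$\|\sigma\|\le\max\Big\{\frac\varepsilon2,\frac{\varepsilon d}{b+d}\Big\}<\varepsilon,\qquad\Lambda\le\max\{1,d/b\}.$$

Each tuning above thus gives $\|\sigma(t)\|<\varepsilon$ for all $t\ge T_c$, with bounded gain and without a clock. The barrier function keeps its singularity at $\|\sigma\|=\varepsilon$. The results of this paper concern only the RP.

## 4 Conclusion

- For scalar systems under Assumptions 1 and 2, no regular controller meets a deadline below $L(\mathcal F)$. The linear law (3) meets every deadline above it.
- For exosystems of order $n$ without exponentially growing modes, the worst RT of the nominal scalar loop is asymptotic to $2n/\lambda$. In the MIMO case, an explicit bound holds with a logarithmic term in the bandwidth, which this law cannot avoid.
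- The value of $T^*(\mathcal F)$ for infinite-dimensional $\mathcal F$ and $m\ge2$ is not determined here. Only $T^*\ge L$ is proved in that case.

## A Proofs of Lemma 2 and Proposition 4

**Proof of Lemma 2.** Let $r=\|\sigma\|$ and $z=\int_0^t\Lambda$. Then $\hat\beta=\hat\beta_0+\lambda z$, so

$$\dot z=\Lambda=\hat\beta_0+\lambda(z+r).\tag{A.1}$$

Integrating $\dot r\le-b\Lambda+\|f\|$ gives

$$r+bz\le\|\sigma_0\|+\int_0^t\|f\|.\tag{A.2}$$

Since $b\le1$, (4) follows.

Next, $g=\sigma+\int_0^tH\Lambda\sigma/r$. Hence $\|g\|\le r+hz\le h\dot z/\lambda$. By (A.1), $e^{-\lambda t}z$ is nondecreasing, so

$$\lambda\int_0^t\|g\|\le hz(t)\le he^{-\lambda(T-t)}z(T).\tag{A.3}$$

Together with (A.2) at time $T$, this proves (5).

If $m=1$ and $\sigma>0$, then $g\ge r+bz>bz\ge0$. The first inequality in (A.3) gives $bz\ge(\lambda/\gamma)X$, which proves (6). ∎

In all scalar proofs we may assume $\sigma_0>0$, by changing the signs of $\sigma$ and $f$. Put $\kappa=\lambda/\gamma$. If $\sigma$ has no zero on $[0,T]$, then (6) gives

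$$0<X(s)\le e^{-\kappa(t-s)}X(t),\qquad0<s\le t\le T.\tag{A.4}$$

**Proof of Proposition 4.** Let $\tau=\kappa^{-1}\ln3$, so that $2\tau<2.2\gamma/\lambda\le P$. Some multiple $P'$ of the period lies in $[\tau,P]$. Suppose that $\sigma$ has no zero on $[0,P'+2\tau]$.

Since $\ddot X=f$, the function $X(t+P')-X(t)$ is affine. As $X(0)=0$, it follows that

$$X(P'+2\tau)-2X(P'+\tau)+X(P')=X(2\tau)-2X(\tau).$$

By (A.4), the left side exceeds $X(P'+2\tau)/3$, while the right side is at most $X(P'+2\tau)/3$. This is a contradiction. ∎

## B Proof of Theorem 1(a)

Let $\mathcal C$ be the map $\sigma\mapsto\nu$ on $[0,T]$. Let $B$ be the closed ball of radius $\eta$ about the constant path $\sigma_0$ in $C([0,T];\mathbb R^m)$. Take $\eta$ so small that all paths in $B$ avoid the target and, by continuity, $\|\mathcal C\sigma\|_{L^2}\le K$ on $B$ for some $K>0$.

The indicator functions $1_{[0,t]}$, $0\le t\le T$, form a compact subset of $L^2(0,T)$, and $\mathcal F|_{[0,T]}$ is dense. Hence some finite-dimensional subspace of $\mathcal F|_{[0,T]}$ has an orthogonal projection $\Pi$ with

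$$\|(I-\Pi)1_{[0,t]}\|_{L^2}\le\eta/K\qquad\text{for all }t.$$

Let $\Pi$ act componentwise, and set

$$(S\sigma)(t)=\sigma_0+\int_0^t(I-\Pi)\mathcal C\sigma.$$

Since $I-\Pi$ is self-adjoint, the Cauchy–Schwarz inequality gives $S(B)\subset B$. The map $S$ is continuous, and

$$\|(S\sigma)(t)-(S\sigma)(s)\|\le K|t-s|^{1/2}.$$

By the Arzelà–Ascoli and Schauder theorems, $S$ has a fixed point $\sigma\in B$. It solves the closed loop with $H=I$ and $f=-\Pi\mathcal C\sigma$, which is the restriction of an admissible perturbation. ∎

The same argument applies to $\sigma\mapsto\sigma_0+b\int_0^t\mathcal C\sigma$ whenever $bK\sqrt T\le\eta$. Thus no regular controller has an RT that is uniform over $H=bI$, $b>0$, even for $f=0$. This completes Remark 2.

## C Proof of Theorem 1(b)

The proof uses the following auxiliary result.

**Lemma 6.** *Let $\phi\in L^2(\mathbb R)$ be real, with compact support in $[0,\infty)$ that contains $0$. Suppose that $\hat\phi$ has no zero in $\mathrm{Re}\,s>0$. Then there is a real $w\in C^\infty(\mathbb R)$, vanishing on $(-\infty,0]$, such that $\phi*w>0$ on some interval $(0,\delta]$.*

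**Proof.** *Choice of $w$.* After multiplying $\phi$ by a real constant, we have $|\hat\phi|\le1$ in the right half-plane and $\hat\phi>0$ on the positive axis. Then $-\log\hat\phi$ is holomorphic, has nonnegative real part, and is real on the positive axis. By the Herglotz–Cauer representation [6], any such function has the form

$$-\log\hat\phi(s)=as+\int_{[0,\infty)}q_x(s)\,d\mu(x),\qquad q_x(s)=\frac12\Big(\frac1{s+ix}+\frac1{s-ix}\Big),$$

where $a\ge0$, $\mu\ge0$ and $\int(1+x)^{-2}d\mu<\infty$.

Since $\mathrm{Re}\,q_x\ge0$, we have $|\hat\phi(s)|\le e^{-a\,\mathrm{Re}\,s}$. By the Paley–Wiener theorem, $\phi$ vanishes a.e. on $[0,a]$. Hence $a=0$.

Define

$$p_x(s)=\frac1{1+x}-\frac1{s+1+x},\qquad W(s)=\exp\Big(-\sqrt s-500\int p_x(s)\,d\mu(x)\Big).$$

The integral converges because $|p_x(s)|\le|s|(1+x)^{-2}$. Since $\mathrm{Re}\,p_x\ge0$, we have $|W(s)|\le e^{-\sqrt{|s|/2}}$ in the right half-plane. Its inverse Laplace transform $w$ is therefore smooth, real, and zero for $t\le0$. For every $\tau>0$,

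$$(\phi*w)(t)=\frac1{2\pi}\int_{\mathbb R}e^{(\tau+iy)t-\Psi(\tau+iy)}\,dy,\qquad\Psi(s)=\sqrt s+\int(q_x+500p_x)(s)\,d\mu.\tag{C.1}$$

*Estimates for one $x$.* Let $\tau\ge1$ and $R=\tau+1+x$. Then $|\tau\pm ix|\ge R/3$. For $|y|\le R/6$ and $j\ge1$ this gives

$$|q_x^{(j)}(\tau+iy)|\le j!\,(6/R)^{j+1},\qquad|p_x^{(j)}(\tau+iy)|\le j!\,R^{-j-1}.\tag{C.2}$$

Direct calculation gives $p_x''(\tau)=-2R^{-3}$ and

$$\mathrm{Re}\,p_x(\tau+iy)-p_x(\tau)=E:=\frac{y^2}{R(R^2+y^2)}.$$

We claim that $\mathrm{Re}\,q_x(\tau+iy)-q_x(\tau)\ge-432E$ for all real $y$.

- For $|y|\le R/6$, note that $q_x'(\tau)$ is real. Taylor's formula and (C.2) bound the difference below by $-216y^2/R^3\ge-432E$.
- For $|y|>R/6$, the difference is at least $-q_x(\tau)\ge-3/R$, while $E\ge1/(37R)$.

Thus $k_x=q_x+500p_x$ satisfies

$$\mathrm{Re}\,k_x(\tau+iy)-k_x(\tau)\ge68E,\qquad568R^{-3}\le-k_x''(\tau)\le1432R^{-3}.\tag{C.3}$$

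*Estimates for $\Psi$.* Put $V=V(\tau)=-\Psi''(\tau)$. Below, $c$ and $C$ denote positive absolute constants. By (C.3), $V$ lies between constant multiples of $\tau^{-3/2}+\int R^{-3}d\mu$. In particular, $V$ is positive and bounded for $\tau\ge1$, and $\tau\sqrt V\to\infty$ as $\tau\to\infty$.

We have $\mathrm{Re}\sqrt{\tau+iy}=\sqrt{(\tau+|\tau+iy|)/2}$. Hence $\mathrm{Re}\sqrt{\tau+iy}-\sqrt\tau$ is at least $c\tau^{-3/2}y^2$ for $|y|\le\tau$, and at least $c\sqrt{|y|}$ for $|y|\ge\tau$. Also $E\ge y^2/(2R^3)$ for $|y|\le\tau$. Combining these facts with (C.2), (C.3) and $R\ge\tau$ gives

$$\mathrm{Re}\,\Psi(\tau+iy)-\Psi(\tau)\ge\begin{cases}cVy^2,&|y|\le\tau,\\c\sqrt{|y|},&|y|\ge\tau,\end{cases}\tag{C.4}$$

$$|\Psi'''(\tau+iy)|\le CV/\tau,\qquad|y|\le\tau/6.\tag{C.5}$$

*The saddle point.* In (C.1), take $t=\Psi'(\tau)$ and substitute $y=u/\sqrt V$:

$$2\pi\sqrt V\,e^{\Psi(\tau)-\tau t}(\phi*w)(t)=\int_{\mathbb R}e^{-[\Psi(\tau+iy)-\Psi(\tau)-iy\Psi'(\tau)]}\,du.$$

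Let $\tau\to\infty$. For fixed $u$, (C.5) shows that the bracket equals $u^2/2+O\big(|u|^3/(\tau\sqrt V)\big)$, which tends to $u^2/2$. By (C.4), the integrand is bounded in modulus by $e^{-cu^2}$ on $|y|\le\tau$. The remaining range contributes at most $\sqrt V\int_{|y|\ge\tau}e^{-c\sqrt{|y|}}dy$, which tends to zero.

The integral therefore tends to $\sqrt{2\pi}$, so $(\phi*w)(\Psi'(\tau))>0$ for all large $\tau$. Finally, $\Psi'$ is continuous and strictly decreasing on $[1,\infty)$. It tends to zero by (C.2) and dominated convergence. The values $\Psi'(\tau)$ for large $\tau$ thus fill an interval $(0,\delta]$. ∎

**Proof of Theorem 1(b).** Fix $\ell$ with $L(\mathcal F)<\ell<T_c$.

*Step 1: an annihilator whose transform has no zeros.* Let $\mathcal N$ be the space of complex $\phi\in L^2(0,\ell)$ such that

$$(\phi*f)(t)=\int_0^\ell\phi(s)f(t-s)\,ds=0\qquad\text{for all }t\ge\ell,\ f\in\mathcal F.$$

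It is closed and invariant under conjugation. It is also nonzero. Indeed, some $\phi_0\ne0$ is orthogonal to $\mathcal F|_{[0,\ell]}$, and shift invariance gives $\phi_0(\ell-\cdot)\in\mathcal N$.

Suppose that $\phi\in\mathcal N$ and $\hat\phi(\zeta)=0$, where $\mathrm{Re}\,\zeta>0$. The function $\phi_1(t)=\int_0^te^{\zeta(t-s)}\phi(s)\,ds$ is supported in $[0,\ell]$ and has transform $\hat\phi(s)/(s-\zeta)$. For $f\in\mathcal F$, the function $y=\phi_1*f$ is bounded and solves $\dot y=\zeta y$ on $[\ell,\infty)$. It must vanish there, so $\phi_1\in\mathcal N$.

Dividing out a zero at $s=1$ finitely many times shows that the functional $\phi\mapsto\hat\phi(1)$ is nonzero on $\mathcal N$. Let $\phi$ be the normalized orthogonal projection of $e^{-t}$ onto $\mathcal N$. It is real and maximizes $|\hat\phi(1)|$ on the unit sphere of $\mathcal N$.

If $\hat\phi(\zeta)=0$ with $\mathrm{Re}\,\zeta>0$, then $\phi+(\zeta+\bar\zeta)\phi_1\in\mathcal N$ has transform $\hat\phi(s)(s+\bar\zeta)/(s-\zeta)$. It has norm one by Parseval's identity, and its transform has larger modulus at $s=1$. This contradicts maximality, so $\hat\phi$ has no zero in $\mathrm{Re}\,s>0$.

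Shift $\phi$ to the left until its support starts at $0$. It remains in $\mathcal N$ and now satisfies the hypotheses of Lemma 6.

*Step 2: positivity near the endpoint.* Take $w$ from Lemma 6, and let $w_2$ be its second primitive that vanishes for $t\le0$. Let $\chi$ be smooth, equal to $1$ near $0$, and zero on $[T_c-\ell,\infty)$. Put

$$\psi=\phi*(\chi w_2),\qquad\theta=\psi''.$$

Then $\psi$ is smooth on $\mathbb R$ and supported in $[0,T_c]$. For $f\in\mathcal F$,

$$(\psi*f)(T_c)=\int_0^{T_c-\ell}(\chi w_2)(s)\,(\phi*f)(T_c-s)\,ds=0.$$

Two integrations by parts give

$$\int_0^{T_c}\theta(s)X(T_c-s)\,ds=0\qquad\text{whenever }\ddot X\in\mathcal F.\tag{C.6}$$

Near $0$ we have $\theta=\phi*w$. Hence $\theta>0$ on $(0,2\delta]$ for some $\delta>0$.

*Step 3: reaching.* Suppose that a solution with $\sigma_0>0$ has no zero on $[0,T_c]$. Then $X$ is nonnegative and increasing. By (A.4), the integral in (C.6) is at least

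$$X(T_c-\delta)\int_0^\delta\theta-X(T_c-2\delta)\|\theta\|_{L^1}\ \ge\ X(T_c-\delta)\Big(\int_0^\delta\theta-e^{-\kappa\delta}\|\theta\|_{L^1}\Big).$$

This is positive as soon as

$$\kappa=\frac\lambda\gamma>\lambda_0:=\frac1\delta\ln\frac{\|\theta\|_{L^1}}{\int_0^\delta\theta},$$

which contradicts (C.6). The number $\lambda_0$ depends only on $\mathcal F$ and $T_c$. ∎

## D Proof of Theorem 5

Rescale time so that $\lambda=1$. This preserves $\mathcal E_n$ and replaces $\omega$ by $\omega/\lambda$. Put $M=n+2$ and $Q_2(s)=s^2Q(s)$, with roots $s_1,\dots,s_M$. Then $Q_2(d/dt)X=0$, and $X\not\equiv0$ if $\sigma_0\ne0$. Write $\|X\|_a^2=\int_0^\infty e^{-2at}\|X(t)\|^2dt$.

We first show that

$$\|X\|_{1-x}\le\Big(\frac{1+x}{1-x}\Big)^M\|X\|_1,\qquad0<x<1.\tag{D.1}$$

This is an inequality of Turán type (cf. [13]), and the reflection argument used for it is standard.

Each component of $\hat X$ has the form $N/Q_2$ with $\deg N<M$. Obtain $\tilde Q_2$ from $Q_2$ by replacing each root $s_j$ by $2-\bar s_j$. Then $|\tilde Q_2/Q_2|$ equals $1$ on $\mathrm{Re}\,s=1$, and is at most $((1+x)/(1-x))^M$ on $\mathrm{Re}\,s=1-x$. For $\mathrm{Re}\,s<2$, the function $N/\tilde Q_2$ is the two-sided Laplace transform of a function supported in $t\le0$. Its $L^2$ norm on $\mathrm{Re}\,s=1-x$ is therefore at most its norm on $\mathrm{Re}\,s=1$. Parseval's identity gives (D.1).

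**(a)** In the nominal loop with $\sigma_0>0$, we have $g=\sigma+z$. Then (A.1) gives $z=X$, so $\sigma=\dot X-X$ up to its first zero. Hence $\vartheta_n$ is the supremum of the $T$ for which some $X$ with $X(0)=0$ and $\ddot X\in\mathcal E_n$ satisfies $\dot X>X$ on $[0,T]$. By (6) and time scaling, $\bar t\le\gamma\vartheta_n/\lambda$ in general.

*Upper bound.* For such $X$, the function $e^{-t}X$ is nonnegative and increasing on $[0,T]$. Apply Chebyshev's integral inequality on $[0,T]$ to $e^{2xt}$ and $(e^{-t}X)^2$. For $t>T$, the weight $e^{2xt}$ exceeds its mean over $[0,T]$. With (D.1), this gives

$$\frac{e^{2xT}-1}{2xT}\le\frac{\|X\|_{1-x}^2}{\|X\|_1^2}\le\Big(\frac{1+x}{1-x}\Big)^{2M}.$$

For $x=1/2$ this reads $(e^T-1)/T\le9^M$. It fails at $T=3M$ for every $M\ge3$, so $\vartheta_n\le3M$. For fixed $x$ it gives $\limsup\vartheta_n/n\le x^{-1}\ln\frac{1+x}{1-x}$, and the right side tends to $2$ as $x\to0$.

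*Lower bound.* Let $j=\lfloor n/2\rfloor+1$. Let $\xi$ be the largest zero of the Laguerre polynomial $L_j$, and put $p(t)=L_j(t)/(\xi-t)$. By orthogonality, $\int_0^\infty e^{-t}(\xi-t)p^2\,dt=0$. For $0<T<\xi$, the polynomial

$$y(t)=(T-t)p(t)^2+(\xi-T)\int_0^\infty e^{-s}p(s)^2ds$$

is positive on $[0,T]$ and satisfies $\int_0^\infty e^{-t}y\,dt=0$.

Then $X(t)=-e^t\int_t^\infty e^{-s}y(s)\,ds$ is a polynomial of degree $2j-1\le n+1$. It satisfies $X(0)=0$, $\dot X-X=y$ and $\ddot X\in\mathcal E_n$. Thus $\vartheta_n\ge\xi$. Since $\xi/(4j)\to1$ [20, §6.32], we obtain $\liminf\vartheta_n/n\ge2$.

The same lower bound holds for bounded perturbations: multiply $f$ by $e^{-\eta t}$ with $\eta>0$ small.

**(b)** Give the complex solution space of $Q_2(d/dt)y=0$ the norm $\|\cdot\|_{1/2}$. On this space let $A$ be differentiation and let $e_0$ be evaluation at $0$. Integration by parts gives $A+A^*=I-e_0^*e_0$. Taking traces,

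$$\|e_0\|^2=M-2\sum_j\mathrm{Re}\,s_j\le M(1+2\omega).$$

In an orthonormal basis that makes $A$ upper triangular, its diagonal entries are the $s_j$. Its strictly upper part is that of $-e_0^*e_0$, whose Frobenius norm is $\|e_0\|^2$. Hence $\|A\|\le\omega+\|e_0\|^2$. Both $\|A\|$ and $\|e_0\|$ are therefore at most $\Gamma=M(1+3\omega)$.

Apply this to each component of $\sigma_0=\dot X(0)$ and $f=\ddot X$. The Cauchy–Schwarz inequality gives

$$\|\sigma_0\|+\int_0^T\|f\|\le2e^{T/2}\Gamma^2\|X\|_{1/2}.$$

Suppose that $\sigma$ has no zero on $[0,T]$, where $T\ge1$. By (5),

$$e^{-t}\|X(t)\|\le2\gamma\Gamma^2e^{-T/2}\|X\|_{1/2},\qquad0\le t\le T.$$

For $t\ge T$, use $e^{-2t}\le e^{-T}e^{-t}$. Then (D.1) with $x=1/2$ yields

$$\|X\|_1^2\le(4\gamma^2\Gamma^4T+1)e^{-T}\|X\|_{1/2}^2\le5\gamma^2\Gamma^4Te^{-T}9^M\|X\|_1^2.$$

Since $T\le1.5e^{T/4}$, it follows that $e^{3T/4}\le(3\gamma\Gamma^2)^29^M$. Therefore $T\le3M+3\ln(3\gamma\Gamma^2)$.

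**(c)** Take $g=(\cos\omega t,\sin\omega t)^T$, $f=\dot g$ and $\sigma_0=g(0)$. Put $y=\sigma-g$ and $v=\sigma/\|\sigma\|$, so that $\dot y=-\Lambda v$.

As long as $\|y\|\le1/2$, (A.1) gives $\Lambda\le\frac32e^t$. It also gives $\dot\Lambda=v^Tf$. Since $g^Tf=0$, we have $|\dot\Lambda|\le2\omega\|y\|$.

The map $\sigma\mapsto\sigma/\|\sigma\|$ is monotone, so $v^Ty\ge g^Ty$. Use $g=-\dot f/\omega^2$ and integrate by parts:

$$\tfrac12\|y(t)\|^2\le\frac1{\omega^2}\int_0^t\Lambda\dot f^Ty\le\frac{\Lambda\|y\|}{\omega}+\int_0^t\Big(\frac{\Lambda^2}{\omega}+2\|y\|^2\Big)\le\frac{2e^{2t}}{\omega}+2\int_0^t\|y\|^2.$$

Gronwall's inequality gives $\|y(t)\|^2\le8e^{4t}/\omega$. Hence $\|y\|<1/2$, and so $\|\sigma\|>1/2$, for all $0\le t<\frac14\ln(\omega/32)$. ∎
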